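\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\M}{\mathcal M}
\newcommand{\Hc}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Pinching, Not Volume Growth: The Sharp Curvature Penalty for Neural Networks on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the statistical cost of curvature for norm-bounded neural networks whose first layer consists of distance or Busemann functions. For complete simply connected $d$-manifolds with $-b^2\le\sec\le-a^2\le0$ and data in a ball of radius $R$, we compute the worst-case Rademacher complexity up to universal constants, for all $a,b,R,d$ and all sample sizes $n$. If $d\ge4$, it is the Euclidean term $R/\sqrt n$ plus an explicit penalty. The penalty comes from the gap between the two curvature bounds: it vanishes in constant curvature and never exceeds $1/a$. If $d\le3$, there is no penalty, even without a lower curvature bound, because the graph $K_{3,3}$ is not planar. At every fixed depth the same formulas give the minimax excess risk. A local version for curvature of either sign shows that positive curvature gives no protection.
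\end{abstract}

\section{Introduction}

A basic result of learning theory says that a Euclidean network with bounded weights generalizes at the rate $R/\sqrt n$, whatever its width and input dimension~\cite{bartlett,bm}. Networks are now also built on curved spaces, where Busemann functions and distances to learned centres take the place of linear neurons~\cite{sonoda,fan,nguyen,murari}. It is natural to expect a price for the curvature.

Sarkar~\cite{sarkar} proposed to express this price as an explicit penalty in the Rademacher complexity. His analysis covers the manifold by small balls. It suggests that negative curvature hurts through exponential volume growth and that positive curvature helps. An upper bound alone cannot confirm either suggestion. We therefore ask: \emph{\textbf{given bounds on the sectional curvature, what is the true penalty?}}

We answer this for the networks just described, over the whole range of nonpositive curvature. We prove:
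\begin{itemize}
\item A two-sided formula for the worst-case complexity in every dimension $d\ge4$, with no logarithmic gap (Theorem~\ref{thm:main}).
\item The Euclidean rate on \emph{every} complete simply connected manifold of nonpositive curvature and dimension at most three (Theorem~\ref{thm:three}).
\item A two-sided local formula for curvature of either sign (Theorem~\ref{thm:local}).
\item Width-free generalization bounds for deep networks, with lower bounds against all learning algorithms (Corollary~\ref{cor:gen}).
\end{itemize}

\section{Related Work}

The bound stated in~\cite{sarkar} concerns all bounded Lipschitz functions. It has rate $n^{-1/d}$ and a penalty proportional to $\sqrt{|\kappa|}$. That class suffers from the curse of dimensionality already in flat space, so we work with the networks themselves. We take the question from~\cite{sarkar} and use none of its estimates.

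The closest earlier work is by Bhusal, Do, Merkurjev, Miller and Wojtowytsch~\cite{vc,cover}. They show that metric balls have VC dimension $d+1$ in hyperbolic space. They also show that for $d\ge3$ a conformal change of any metric can make this dimension arbitrarily large, and they give covering bounds under assumptions on the data distribution. Our lower bounds use conformal changes too, but these must respect prescribed curvature bounds and produce the optimal margin. Under those requirements the critical dimension is four.

Ashlagi, Livni, Moran and Waknine~\cite{margin} study bounded linear combinations of distance functions in abstract metric spaces. These are always learnable at a large enough margin, and can fail to be learnable at smaller margins. On symmetric spaces of noncompact type, horoballs form a VC class~\cite{jiang}. Large-margin learning in hyperbolic space is studied in~\cite{weber,fan}.

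Several of our ideas have precedents elsewhere. Packings of exponentially many directions drive the lower bounds for geodesically convex optimization~\cite{hm,cb}. J{\o}rgensen and Lang~\cite{jl} used planarity to obtain curvature-free metric bounds in dimension three. Our count of crossings is the usual averaging argument for crossing numbers. The passage from neurons to deep networks is due to Golowich, Rakhlin and Shamir~\cite{grs}.

\medskip\noindent\textbf{Summary:} Earlier results treat particular spaces, give one-sided covering bounds, or allow arbitrary metrics. We know of no earlier matching bounds over a class of manifolds of variable curvature, and of no earlier form of the threshold between dimensions three and four for this problem.

\section{Methodology}

\subsection{Problem Setup}

Except in Theorem~\ref{thm:local}, the setting is as follows.
\begin{itemize}
\item $\M$ is a Hadamard manifold (complete, simply connected, $\sec\le0$) of dimension $d\ge2$. Distance is written $|xy|$.
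\item The data lie in a closed ball $B(o,R)$.
\item A \emph{geodesic neuron} is $h_p(x)=|xp|-|op|$ with $p\in\M$, or a Busemann function, that is, the limit of $h_p$ as $p$ runs along a ray from $o$. The class of all of them is $\Hc$. In $\mathbb R^d$ the Busemann functions are the linear functionals of norm one.
\end{itemize}
Fix a $1$-Lipschitz activation $\phi$ with $\phi(0)=0$. The networks of depth $L$ and arbitrary width are defined by
\[
\F_1=\operatorname{absconv}(\Hc\cup\{R\}),\qquad \F_{L+1}=\operatorname{absconv}(\F_L\cup\phi\circ\F_L).
\]
Thus each unit has incoming weights of $\ell_1$ norm at most one, and the constant $R$ supplies the biases. For ReLU, other norm bounds amount to rescaling. With independent random signs $\sigma_i$, put
\[
\Rad_n(\F)=\sup_{x_1,\dots,x_n\in B(o,R)}\ \frac1n\,\E\sup_{f\in\F}\Big|\sum_i\sigma_if(x_i)\Big|.
\]
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. In particular they do not depend on $d$.

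\subsection{The Curvature Penalty}

For $0\le a\le b$ with $b>0$, define an effective radius, a penalty and an effective dimension:
\[
\rho=\min\Big\{R,\frac1a\Big\},\qquad \psi=\frac{(b-a)\rho^2}{1+b\rho},\qquad D=d\Big(b\rho+\log\Big(1+\frac1{b\rho}\Big)\Big).
\]

\begin{theorem}[Sharp Curvature Penalty]\label{thm:main}
Let $d\ge4$. For all $a,b,R$ and $n\ge1$,
\[
\sup_{\M}\Rad_n(\Hc)\ \asymp\ \varepsilon_n:=\frac R{\sqrt n}+\psi\,\min\Big\{1,\sqrt{\frac Dn}\Big\},
\]
where the supremum is over pointed Hadamard $d$-manifolds with $-b^2\le\sec\le-a^2$. One manifold gives the lower bound for all $n$, using only Busemann functions.
\end{theorem}

Points $x_1,\dots,x_m$ are \emph{$\gamma$-shattered} if there are thresholds $\tau_i$ such that, for every $S\subset[m]$, some $h\in\Hc$ has $h(x_i)\ge\tau_i+\gamma$ for $i\in S$ and $h(x_i)\le\tau_i-\gamma$ for $i\notin S$.

\begin{theorem}[No Penalty in Dimension at Most Three]\label{thm:three}
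On every Hadamard manifold of dimension $2$ or $3$, a $\gamma$-shattered subset of $B(o,R)$ has at most $C(R/\gamma)^{3/2}\log^2(2R/\gamma)$ points, for $0<\gamma\le R$. Consequently $\Rad_n(\Hc)\asymp R/\sqrt n$.
\end{theorem}

A compact manifold has no rays. To include positive curvature we therefore keep the centres in the data ball.

\begin{theorem}[Curvature of Either Sign]\label{thm:local}
There is a universal $c_0>0$ such that, whenever $\kappa_{\min}\le\kappa_{\max}$ both lie in $[-c_0R^{-2},c_0R^{-2}]$,
\[
\sup_\M\Rad_n\big(\{h_p:p\in B(o,R)\}\big)\asymp\frac R{\sqrt n}+(\kappa_{\max}-\kappa_{\min})R^3\min\Big\{1,\sqrt{\frac dn}\Big\}.
\]
The supremum is over complete pointed $d$-manifolds with $\kappa_{\min}\le\sec\le\kappa_{\max}$ and injectivity radius at least $20R$.
\end{theorem}

\subsection{Generalization Bound via Rademacher Complexity}

Let the labels lie in $[-R,R]$. Let the loss $\ell(\cdot,y)$ be $L_\ell$-Lipschitz with $\ell(y,y)=0$. Write $\mathcal L$ for the risk and $\hat{\mathcal L}_n$ for the empirical risk on $n$ independent samples. For $d\le3$, set $\varepsilon_n=R/\sqrt n$.

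\begin{corollary}[Generalization Error and Minimax Rate]\label{cor:gen}
If $-b^2\le\sec\le-a^2$, then with probability at least $1-\delta$,
\[
\sup_{f\in\F_L}|\mathcal L(f)-\hat{\mathcal L}_n(f)|\le CL_\ell\Big(\varepsilon_n+R\sqrt{\frac{L+\log(1/\delta)}n}\Big).
\]
Conversely, there is a manifold with these curvature bounds on which every learning algorithm has, for some distribution, expected excess risk at least $c\,\varepsilon_n$ relative to $\F_L$ under the absolute loss.
\end{corollary}

\subsection{Discussion}

Volume growth alone causes no penalty. Among the manifolds of Theorem~\ref{thm:main}, the space of constant curvature $-b^2$ has the largest balls, and its complexity is only $R/\sqrt n$. Volume enters through $D$, which counts the labels that can be memorized. The margin $\psi$ at which they can be memorized comes from the variation of the curvature.

Strongly negative curvature in fact helps, since $\psi\le1/a$. Beyond the scale $1/a$ the manifold resembles a tree and adds no further penalty. For a fixed ratio $b/a$, the penalty tends to zero as $a\to\infty$. In Theorem~\ref{thm:local} the sign of the curvature plays no role.

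For the upper bound we approximate a neuron by constant-curvature models based at better and better points. The models have dimension-free complexity, so only their errors pay for covering numbers. For the lower bound we give each pair of a data point and a neuron its own region, where the metric can be changed independently. In dimension three this fails, because a fixed fraction of the connecting geodesics must cross a single triangle. All proofs are in the Appendix.

\section{Curvature Regimes}

We ran no numerical experiments. Table~\ref{tab} evaluates Theorem~\ref{thm:main} in the main regimes.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Geometry & Range & $\psi$ & $D$\\
\midrule
Constant curvature & $a=b$ & $0$ & irrelevant\\
Nearly flat & $bR\le1$ & $(b-a)R^2$ & $d\log(2/(bR))$\\
Nearly flat and very curved planes & $a\le1/R\le b/2$ & $R$ & $dbR$\\
Loosely pinched & $1/R\le a\le b/2$ & $1/a$ & $db/a$\\
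Tightly pinched & $1/R\le a,\ b\le2a$ & $(b-a)/a^2$ & $d$\\
\bottomrule
\end{tabular}
\caption{Penalty and effective dimension for $d\ge4$, up to universal constants.}\label{tab}
\end{table}

The third row shows the dimension threshold. With $-1\le\sec\le0$ and $R$ large, excess risk equal to a small fixed multiple of $R$ needs order $R$ samples in dimension four. In dimension three a bounded number suffices.

\section{Future Work}

\begin{itemize}
\item \textbf{Topology:} Our results do not cover data balls larger than the injectivity radius, even on flat tori.
\item \textbf{Shattering in Dimension Three:} We do not know whether the exponent $3/2$ is optimal. Any exponent below $2$ gives the same Rademacher rate.
\item \textbf{Smoother Metrics:} Our nearly flat examples have rapidly varying curvature. Bounds on its derivatives may reduce the penalty.
\item \textbf{Other Architectures:} Manifold-valued hidden layers, as in~\cite{murari}, need a separate analysis.
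\end{itemize}

\section{Conclusion}

For norm-bounded networks of geodesic neurons on Hadamard manifolds, the worst-case cost of curvature is now known up to universal constants. It is caused by the gap between the curvature bounds, it is limited by the upper bound, and it first appears in dimension four.

\appendix
\section*{Appendix: Proofs of Theoretical Results}

\subsection*{Preliminaries}

For $T\subset\mathbb R^m$ let $\omega(T)=\E\sup_{t\in T}\langle g,t\rangle$, with $g$ standard Gaussian. For a map $f$ into $\mathbb R^m$, let $\omega(f)$ be the width of its image. Width is translation invariant, subadditive and unchanged by $T\mapsto-T$. Also $\E\sup_T|\langle\sigma,t\rangle|\lesssim\omega(T)+\inf_T\|t\|_2$. We use three standard facts~\cite{lt}.
\begin{itemize}
\item[(G1)] If $T\subset[-\tau,\tau]^m$, then $\omega(T)\le\tau m$. If in addition all its vectors are monotone in one fixed ordering of the coordinates, then $\omega(T)\lesssim\tau\sqrt m$. The same bound holds for $T=\{(\langle U_i,V\rangle)_i:V\in\mathcal V\}$ in a Hilbert space when all $|U_i||V|\le\tau$.
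\item[(G2)] If $|f_i(p)-f_i(q)|\le C\sum_{j\le4}|t^j_i(p)-t^j_i(q)|$ for all $i,p,q$, then $\omega(f)\lesssim\sum_j\omega(t^j)$, by the Sudakov--Fernique inequality.
\item[(G3)] Let $T_1,\dots,T_N$ lie in the Euclidean ball of radius $\varsigma$, and let $Z_j=\sup_{T_j}\langle g,t\rangle$. Then $\E\max_j(Z_j-\E Z_j)_+\le\varsigma\sqrt{2\log(N+1)}$. In particular, $\omega(\bigcup_j T_j)$ exceeds $\max_j\omega(T_j)$ by at most this amount.
\end{itemize}

For comparison geometry see~\cite{bh,ce}. The Gromov product is $(x|p)_z=\frac12(|zx|+|zp|-|xp|)$. It lies between $0$ and $\min\{|zx|,|zp|\}$ and is $1$-Lipschitz in each point. We have $h_p(x)=|ox|-2(x|p)_o$ and
\begin{equation}\label{eq:base}
(x|p)_z=(x|w)_z+(x|p)_w-(z|p)_w.
\end{equation}
If $\sec\le-1$, the following inequality holds with $\log2$ in place of $1$~\cite{ns}, and hence as written:
\begin{equation}\label{eq:four}
(x|y)_z\ge\min\{(x|p)_z,(p|y)_z\}-1.
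\end{equation}
The distance of a real hyperbolic space or a round sphere is conditionally negative definite~\cite{fh}. On these spaces $(x|p)_w$ and $e^{-|xp|}$ are therefore positive semidefinite kernels in $(x,p)$.

Consider a hinge with sides $r,s$ and angle $\theta$ in the plane of curvature $-k^2$. Let $d_k$ be the length of the opposite side, and let $G_k(r,s,\theta)=(r+s-d_k)/2$. The \emph{model product} is
\[
[x|p]_w=G_a(|wx|,|wp|,\angle xwp).
\]

\begin{lemma}[Model Error]\label{lem:err}
If $-b^2\le\sec\le-a^2$, then $\frac ab[x|p]_w\le(x|p)_w\le[x|p]_w$. If also $b|wx|\le1$, then $[x|p]_w-(x|p)_w\lesssim(b-a)|wx|^2$.
\end{lemma}
\begin{proof}
Hinge comparison gives $G_b\le(x|p)_w\le G_a$. By the triangle inequality $G_1$ is nondecreasing in $r$ and $s$. So $kG_k(r,s,\theta)=G_1(kr,ks,\theta)$ is nondecreasing in $k$, which gives the first claim.

For the second, assume $0<\theta<\pi$. Write the model metric as $dr^2+S_k(r)^2d\theta^2$ with $S_k(r)=\sinh(kr)/k$. Let $h\le|wx|$ be the distance from the vertex to the line through the opposite side. Parametrize that line by arclength $t$ from its closest point. The first variation formula and Clairaut's relation $S_k(r)^2|\theta'|=S_k(h)$ give
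\begin{equation}\label{eq:var}
\partial_kd_k=\int(\partial_k\log S_k)(r(t))\,\frac{S_k(h)^2}{S_k(r(t))^2}\,dt,
\end{equation}
where the integral is over the side. Now $\partial_k\log S_k(r)\le kr^2/3$, $S_k(h)\le2h$ for $k\le b$, and $r(t)\ge|t|$. Hence
\[
\partial_kd_k\lesssim h^2\int_{\mathbb R}\Big(\frac{kt}{\sinh kt}\Big)^2k\,dt\lesssim h^2.
\]
Integrate over $k\in[a,b]$.
\end{proof}

\begin{lemma}[Model Complexity]\label{lem:model}
Fix $w,x_1,\dots,x_m$ and put $G_i(p)=[x_i|p]_w$.
\begin{enumerate}
\item[(i)] If $a\tau\le1$ and $G_i(p)\le\tau$ for all $i$ and all $p\in P$, then $\omega(G|_P)\lesssim\tau\sqrt m$.
\item[(ii)] If $a=1$, the map $p\mapsto(\min\{G_i(p),100\})_i$ on $\M$ has width $\lesssim\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r_i=|wx_i|$ and $s=|wp|$. Let $u_i,v$ be the unit directions of $x_i,p$ at $w$. The statement involves only these radii and directions, so it is a statement about the model space. We may take $P$ finite and all radii positive. We may also take $a=1$: rescale if $a>0$, and obtain $a=0$ as a limit, using $G_a\le G_0$.

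(i) The law of cosines reads
\begin{equation}\label{eq:cos}
\frac{\sinh G_i\,\sinh(r_i+s-G_i)}{\sinh(r_i+s)}=Q_i:=\tfrac14\lambda_i(s)|u_i+v|^2,\qquad\lambda_i(s)=\frac1{\coth r_i+\coth s}.
\end{equation}
Thus $Q_i\le\sinh\tau\le2\tau$. Suppose that $r_1$ is the largest $r_i$, and that $(s_*,v_*)$ belongs to a point of $P$ with largest $s$. Put
\[
U_i=\sqrt{\lambda_i(s_*)}\,(u_i-u_1),\quad V=\sqrt{\lambda_1(s)}\,(v+u_1),\quad\alpha_i=\sqrt{\frac{\lambda_i(s)}{\lambda_i(s_*)}},\quad\beta_i=\sqrt{\frac{\lambda_i(s)}{\lambda_1(s)}}.
\]
Then $4Q_i=|\alpha_iU_i+\beta_iV|^2$ and $|V|^2\le8\tau$. Writing $u_i-u_1=(u_i+v_*)-(u_1+v_*)$ gives $|U_i|^2\le32\tau$. Both $\alpha_i$ and $\beta_i$ lie in $[0,1]$ and are monotone in $r_i$. So $Q_i$ is a $C$-Lipschitz function of $\tau\alpha_i$, $\tau\beta_i$, $|V|^2$ and $\langle U_i,V\rangle$. By (G1) and (G2), $\omega(Q)\lesssim\tau\sqrt m$.

Split the indices according to whether $r_i\le3\tau$, and split $P$ according to whether $s\le3\tau$. By subadditivity and (G3), it suffices to treat the four blocks separately. If both radii are at most $3\tau$, then $G_i(p)$ is an inner product of vectors of norm at most $\sqrt{3\tau}$, and (G1) applies.

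In the other blocks $k_i=\coth(r_i+s)\le\coth3\tau$. The left side of \eqref{eq:cos} equals $A(G_i,k_i)$, where $A(G,k)=\sinh G\cosh G-k\sinh^2G$. On $[0,\tau]\times[0,\coth3\tau]$,
\[
\partial_GA\ge\frac{\sinh\tau}{\sinh3\tau}\ge\frac1{10},\qquad|\partial_kA|\le2\tau^2.
\]
Hence $G_i$ is a $C$-Lipschitz function of $Q_i$ and $\tau^2k_i$. The latter is $O(\tau)$ and monotone in $r_i$. Apply (G1) and (G2) again.

(ii) Let $d_i=r_i+s-2G_i$ be the model distance. Then
\[
e^{-2G_i}=2e^{-r_i-s}\big(\cosh r_i\cosh s-\sinh r_i\sinh s\,\langle u_i,v\rangle\big)-e^{-r_i-s}e^{-d_i}.
\]
Each term is an inner product of a bounded vector depending on $i$ and a bounded vector depending on $p$. Finally, $\min\{G,100\}$ is a Lipschitz function of $e^{-2G}$.
\end{proof}

\begin{lemma}[Distant Centres]\label{lem:tail}
Let $\gamma$ be a unit-speed ray from $z$ in a Hadamard manifold. The function $T(t)=(x|\gamma(t))_z$ is nondecreasing, and:
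\begin{enumerate}
\item[(i)] if $|zx|\le\rho$ and $l\ge2\rho$, then $T(\infty)-T(l)\le\rho^2/(2l)$;
\item[(ii)] if $\sec\le-1$, $l\ge200$ and $T(l)\le101$, then $T(\infty)-T(l)\le1/l$.
\end{enumerate}
\end{lemma}
\begin{proof}
By first variation $T'=\sin^2(\alpha/2)$, where $\alpha=\angle x\gamma(t)z$. This angle is at most its comparison angle. Put $q=|x\gamma(t)|$. In (i), the Euclidean half-angle formula gives, for $t\ge l$,
\[
T'\le\frac{T(|zx|-T)}{tq}\le\frac{\rho^2}{2t^2}.
\]
In (ii), the hyperbolic formula gives
\[
T'\le\frac{\sinh T}{\sinh t}\cdot\frac{\sinh(q-t+T)}{\sinh q}\le e^{-2(t-T)}.
\]
So $e^{-2T(\infty)}\ge e^{-2T(l)}-e^{-2l}$, and $T(\infty)-T(l)\le e^{-2(l-101)}\le1/l$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}: Upper Bound}

Put $\Phi(m)=\rho\sqrt m+\psi\min\{m,\sqrt{mD}\}$, and note that $D\ge d$.

\begin{lemma}[One Scale]\label{lem:one}
Suppose that either
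\begin{enumerate}
\item[(I)] $a\rho\le1$, $x_1,\dots,x_m\in B(z,\rho)$ and $\Lambda=\rho$; or
\item[(II)] $a=\rho=1$, the points $z,x_1,\dots,x_m$ are arbitrary, and $\Lambda=100$.
\end{enumerate}
Then the map $f_i(p)=\min\{(x_i|p)_z,\Lambda\}$ on $\M$ satisfies $\omega(f)\lesssim\Phi(m)$.
\end{lemma}
\begin{proof}
\emph{Step 1: The Model at $z$.} Let $f^0_i(p)=\min\{[x_i|p]_z,\Lambda\}$. Lemma~\ref{lem:model} gives $\omega(f^0)\lesssim\rho\sqrt m$. By Lemma~\ref{lem:err}, $\|f-f^0\|_\infty\le(1-a/b)\Lambda$, which is $O(\psi)$ if $b\rho\ge1$. If $b\rho<1$, we are in case (I), and the second part of that lemma gives the bound $O(\psi)$. Hence $\omega(f)\lesssim\rho\sqrt m+\psi m$.

\step{Step 2: Better Base Points.} For $k\ge1$ put $l_k=100\cdot2^k(\rho+1/b)$ and $\eta_k=\rho^2/l_k$. Then
\[
\eta_k\le2^{-k}\rho/100,\qquad(1-a/b)\eta_k=2^{-k}\psi/100.
\]
By volume comparison, $B(z,l_k)$ has an $\eta_k$-net $\mathcal N_k$ with
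\[
\log|\mathcal N_k|\le d\big(2bl_k+\log(3l_k/\eta_k)\big)\lesssim2^kD.
\]
Given $p$, let $p'\in[z,p]$ be at distance $\min\{|zp|,l_k\}$ from $z$. Assign $p$ to a point $w\in\mathcal N_k$ with $|wp'|\le\eta_k$. This partitions $\M$ into cells of level $k$, and $(z|p)_w\le\eta_k$.

Call $i$ \emph{active} for $w$ if $(x_i|w)_z\le\Lambda+\eta_k$. If $i$ is inactive, \eqref{eq:base} shows that $f_i=\Lambda$ on the cell. If $i$ is active, then $(x_i|p')_z\le\Lambda+2\eta_k$. By \eqref{eq:base} and Lemma~\ref{lem:tail},
\[
(x_i|p)_{p'}=(x_i|p)_z-(x_i|p')_z\le\eta_k.
\]
Thus $(x_i|p)_w\le2\eta_k$ throughout the cell.

\step{Step 3: The Model at $w$.} On the cell of $w$, set $f_i^k=\Lambda$ for inactive $i$. For active $i$ set
\[
f^k_i(p)=\min\{(x_i|w)_z+e_i(p),\Lambda\},\qquad
e_i(p)=\begin{cases}[x_i|p]_w-[z|p]_w,&b\le2a,\\0,&b>2a.\end{cases}
\]
In both cases \eqref{eq:base}, Step 2 and Lemma~\ref{lem:err} give
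\[
\|f-f^k\|_\infty\le4(1-a/b)\eta_k\le2^{-k}\psi.
\]
If $b\le2a$, both model products are at most $4\eta_k$. If $b>2a$, then $f^k$ is constant on the cell. By Lemma~\ref{lem:model}(i) and (G2), $f^k$ has width $\lesssim2^{-k}\rho\sqrt m$ on each cell. This is also true for $k=0$, with $\M$ as the only cell.

\step{Step 4: Chaining.} The increment $f^{k+1}-f^k$ has coordinates of size $O(2^{-k}\psi)$. It has width $\lesssim2^{-k}\rho\sqrt m$ on each intersection of a cell of level $k$ with one of level $k+1$. By (G3),
\[
\omega(f^{k+1}-f^k)\lesssim2^{-k}\rho\sqrt m+2^{-k}\psi\sqrt{m2^kD}.
\]
Summing over $k\ge0$ gives $\omega(f)\lesssim\rho\sqrt m+\psi\sqrt{mD}$. Together with Step 1 this proves the lemma.
\end{proof}

If $aR\le1$, case (I) with $z=o$ proves the upper bound. Otherwise rescale so that $a=\rho=1<R$. Fix the data and write $T_p=((x_i|p)_o)_{i\le n}\in[0,R]^n$. We must show that $\omega(\{T_p:p\in\M\})\lesssim R\sqrt n+\Phi(n)$.

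\step{Step 1: Anchors.} For each $m\le n$ there is a set $A_m$ of at most $n/m$ data points with this property: if $m$ coordinates of $T_p$ are at least $t$, then $(y|p)_o\ge t-3$ for some $y\in A_m$.

For a data point $x$, let $\tau(x)$ be the $m$-th largest coordinate of $T_x$, and let $K(x)=\{i:T_x(i)\ge\tau(x)\}$. Scan the data in order of decreasing $\tau$. Keep $x$ if $K(x)$ misses the sets of all points already kept. At most $n/m$ points are kept.

Given $p$ and $t$, choose a data point $x$ with $(x|p)_o\ge t$. By \eqref{eq:four}, $\tau(x)\ge t-1$. Some kept $y$ has $\tau(y)\ge\tau(x)$ and $K(y)\cap K(x)\ne\emptyset$. Two more uses of \eqref{eq:four} give $(x|y)_o\ge t-2$ and $(y|p)_o\ge t-3$.

\step{Step 2: Slicing by Value.} Fix $p$ and set $s_0=0$. Given $s_j$, let $m_j$ be the number of coordinates of $T_p$ that are at least $s_j$. Stop if $m_j=0$. Otherwise let $t_j\ge s_j$ be the largest integer such that more than $m_j/2$ coordinates are at least $t_j$, and put $s_{j+1}=t_j+10$. Then $m_{j+1}\le m_j/2$, all $s_j\le R+10$, and
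\[
T_p=\sum_jv_j,\qquad v_j=(\min\{T_p,s_{j+1}\}-s_j)_+.
\]
Give the slice $v=v_j$ a label $(k,y,s,t)$ as follows. Put $s=s_j$ and $t=s_{j+1}$, and define $k$ by $n2^{-k-1}<m_j\le n2^{-k}$. By Step 1, choose $y\in A_{\lceil n2^{-k-2}\rceil}$ with
\[
(y|p)_o\ge t-13\ge s-3.
\]
Different slices of $T_p$ have different $k$. For a given $k$ there are at most $2^{k+2}$ choices of $y$ and at most $(R+11)^2$ choices of $(s,t)$.

By \eqref{eq:four}, $v$ is supported in $I(y,s)=\{i:T_y(i)\ge s-4\}$, and $T_p\ge s-5$ on this set. For $j\ge1$ it therefore has at most $m_{j-1}$ elements. So for all $j$,
\begin{equation}\label{eq:supp}
|I(y,s_j)|\le2^{1-j}n.
\end{equation}
Again by \eqref{eq:four}, $|\min\{T_p,t\}-\min\{T_y,t\}|\le14$. Put $v'=(\min\{T_y,t\}-s-14)_+$ and $v''=v-v'$. Then $0\le v'\le v$ and $0\le v''\le28$. Both vectors have at most $n2^{-k}$ nonzero coordinates.

\step{Step 3: The Parts $v'$.} For fixed $k$ and $y$, order the coordinates by decreasing $T_y$. Every $v'$ is monotone, is bounded by $R$, and is supported on the first $\lfloor n2^{-k}\rfloor$ coordinates. By (G1) and (G3), the sums $\sum_jv_j'$ have width at most
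\[
C\sum_kR\sqrt{n2^{-k}(k+1)}\lesssim R\sqrt n.
\]

\step{Step 4: The Parts $v''$ with a Fixed Label.} Fix $\alpha=(k,y,s,t)$. Let $Z_\alpha$ be the supremum of $\langle g,v''\rangle$ over all slices, of all $T_p$, that carry this label. Let $z$ be at distance $t$ from $o$ on a ray from $o$ through $y$. For the points $p$ concerned, $(z|y)_o=\min\{t,|oy|\}\ge t-13$. So $(z|p)_o\ge t-14$, that is, $(o|p)_z\le14$. We claim that
\[
\min\{(x|p)_o,t\}=\min\big\{(x|z)_o+\min\{(x|p)_z,100\}-(o|p)_z,\ t\big\}.
\]
If $(x|p)_z\le100$, this is \eqref{eq:base}. Otherwise \eqref{eq:four} at $z$ forces $(o|x)_z\le15$. Then $(x|z)_o\ge t-15$, and both sides equal $t$.

The label determines $v'$. So Lemma~\ref{lem:one}(II) and (G2) give $\E Z_\alpha\lesssim\Phi(|I(y,s)|)$.

\step{Step 5: Summation.} If the slices of $T_p$ have labels $\alpha_j$, then
\[
\sum_j\langle g,v_j''\rangle\le\sum_j\E Z_{\alpha_j}+\sum_k\ \max_{\alpha=(k,\cdot,\cdot,\cdot)}(Z_\alpha-\E Z_\alpha)_+.
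\]
By \eqref{eq:supp}, the first sum is $O(\Phi(n))$ for every $p$. The second does not depend on $p$. By (G3), its expectation is at most
\[
C\sum_k\sqrt{n2^{-k}\big(k+\log(R+11)\big)}\lesssim R\sqrt n.
\]
This completes the upper bound.\qed

\subsection*{Proof of Theorem~\ref{thm:main}: Lower Bound}

Suppose that $m$ points are $\gamma$-shattered. Spread the $n$ samples over them as evenly as possible, and follow the majority sign at each point. This gives
\begin{equation}\label{eq:shat}
\Rad_n(\Hc)\gtrsim\gamma\min\{1,\sqrt{m/n}\}.
\end{equation}
On any Hadamard manifold, a point at distance $R$ from $o$ is $R$-shattered by two Busemann functions. This gives the term $R/\sqrt n$, which suffices if $\psi^2D\le C_0\rho^2$. Here $C_0$ is a large constant, chosen after the constant $C_1\ge1$ below.

Assume now that $\psi^2D>C_0\rho^2$. We construct a manifold in which Busemann functions $c\psi$-shatter at least $cD$ points of $B(o,\rho)$.

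\begin{lemma}[Cost of a Detour]\label{lem:detour}
Let $(\M_0,g_0)$ be a Hadamard manifold, and let $g\ge g_0$ be a Hadamard metric on an open subset $\M$. Let $\zeta\subset\M$ be a $g_0$-ray from $o$ along which $g=g_0$, so that it is also a $g$-ray. Let $h^0$ and $h$ be its Busemann functions in the two metrics. Let $\gamma$ be the $g_0$-ray from $x\in\M$ asymptotic to $\zeta$. If $g\ge(1+\epsilon)^2g_0$ at all points of $\M$ within $g_0$-distance $r$ of $\gamma([u_1,u_2])$, then
\[
h(x)-h^0(x)\ge\min\Big\{\epsilon(u_2-u_1),\frac{r^2}{2u_2+r}\Big\}.
\]
\end{lemma}
\begin{proof}
Take a path in $\M$ from $x$ to $\zeta(t)$, with $t$ large, and measure distances in $g_0$. The path has $g_0$-length at least $t+h^0(x)$.

Suppose it contains a point $y$ with $u=h^0(x)-h^0(y)\in[u_1,u_2]$ and $|y\gamma(u)|>r$. The point $\gamma(u)$ is the projection of $x$ to the convex set $\{h^0\le h^0(x)-u\}$. Hence $|xy|\ge\sqrt{u^2+r^2}$. The length is then at least
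\[
|xy|+t+h^0(y)\ge t+h^0(x)+\frac{r^2}{2u_2+r}.
\]
If there is no such point, the path has $g_0$-length at least $u_2-u_1$ inside the region where $g\ge(1+\epsilon)^2g_0$.
\end{proof}

We use the following formula. If a plane has $g_0$-curvature $K$, and subscripts denote covariant derivatives in an orthonormal basis of it, then its curvature for $e^{2u}g_0$ is
\begin{equation}\label{eq:conf}
e^{-2u}\big(K-u_{11}-u_{22}+u_1^2+u_2^2-|\nabla u|^2\big).
\end{equation}

\medskip\noindent\textbf{Case 1: $b\rho\le C_1$.} Rescale so that $a^2+b^2=2$, and put $\theta=b^2-a^2$. The permitted curvatures form the interval $[-1-\theta/2,-1+\theta/2]$. Let $\delta=10^{-4}\rho/C_1\le10^{-4}$. Then $\psi\asymp\theta\delta^2$ and $D\asymp d\log(1/\delta)$. For large $C_0$ our assumption gives $\delta^2d\log(1/\delta)\ge1$, and so $d\ge1/\delta$.

\step{Step 1: Disjoint Tubes.} Let $g_0$ be the Klein metric of curvature $-1$ on the unit ball of $\mathbb R^{d-1}\times\mathbb R$. Use coordinates $(y,t)$ and let $o=0$. Take orthogonal subspaces $E,E'\subset\mathbb R^{d-1}$ of dimension $k=\lfloor(d-1)/2\rfloor$. Put $m=\lfloor\frac k2\log(1/\delta)\rfloor\asymp D$. Then $m+1\le2^k$ and $2^m\le(100\delta)^{-k}$. By the volume bound for packings, we can choose:
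\begin{itemize}
\item $\delta$-separated points $y_0=0,y_1,\dots,y_m\in E$ of norm at most $2\delta$;
\item $50\delta$-separated points $v_S\in E'$ of norm at most $1/2$, one for each $S\subset[m]$.
\end{itemize}
Put $x_i=(y_i,0)$, $n_S=|(v_S,1)|$ and $\xi_S=(v_S,1)/n_S$. Since $\xi_S\perp x_i$, the value $h^0_S(x_i)$ of the Busemann function of $\xi_S$ does not depend on $S$. The ray from $x_i$ to $\xi_S$ is the chord
\[
y=y_{iS}(t):=tv_S+(1-tn_S)y_i.
\]
At each height $t\in[1/8,1/2]$, distinct chords are more than $\delta/3$ apart. This includes the chords from $x_0=o$.

\step{Step 2: The Metric.} Fix smooth cutoffs with values in $[0,1]$. Let $\chi_1$ be supported in $(1/8,1/2)$ and equal $1$ on $[1/5,2/5]$. Let $\chi_2$ be supported in $[0,1/6)$ and equal $1$ on $[0,1/12]$. Set $g=e^{2u}g_0$, where
\[
u=\epsilon\theta\delta^2\sum_S\sum_{i\in S}\chi_1(t)\,\chi_2\big(|y-y_{iS}(t)|/\delta\big).
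\]
The summands have disjoint supports in the Euclidean ball of radius $0.6$. There the Klein metric is comparable to the Euclidean one, and its Christoffel map
\[
\Gamma_x(X,Y)=\frac{\langle x,X\rangle Y+\langle x,Y\rangle X}{1-|x|^2}
\]
is bounded, uniformly in $d$. So $|u|$, $|\nabla u|$ and $\|\Hess u\|_{\rm op}$ are $O(\epsilon\theta)$. By \eqref{eq:conf}, a small universal $\epsilon$ keeps the curvature in the permitted interval. The metric is complete, and $x_i\in B(o,\rho)$.

\step{Step 3: Shattering.} The rays from $o$ to $\xi_S$ avoid the support of $u$. If $i\notin S$, so do the segments from $x_i$ to distant points of the ray to $\xi_S$. Hence $h_S(x_i)=h_S^0(x_i)$. If $i\in S$, apply Lemma~\ref{lem:detour} with $r=\delta/24$ to the part of the chord at heights in $[1/4,1/3]$. It gives $h_S(x_i)\ge h_S^0(x_i)+c\theta\delta^2$. The points are therefore $c\psi$-shattered.

\medskip\noindent\textbf{Case 2: $b\rho>C_1$.} Rescale so that $\rho=1$. Then $a\le1$, $\psi\le1$ and $D\asymp db$. Put $\beta=b/10$, which is large if $C_1$ is.

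\step{Step 1: A Family of Metrics.} Let $(N,g_N)$ be the product of two hyperbolic spaces of curvature $-\beta^2$, of dimensions $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Both dimensions are at least $2$; this is where we use $d\ge4$. Let $r$ be the distance from $o=(o_1,o_2)$, and let $\varphi_0=1-r^2$. On the closed unit ball, $-3\beta\le\Hess\varphi_0\le-2$.

Suppose that $\varphi\le\varphi_0$ is smooth on this ball, with
\begin{equation}\label{eq:phi}
\varphi(o)=1,\qquad|\nabla\varphi|\le3,\qquad-4\beta\le\Hess\varphi\le-1.
\end{equation}
The set $\{\varphi>0\}$ is convex. The metric $\varphi^{-2}g_N$ on it is complete, because $\varphi$ is Lipschitz and vanishes on the boundary. By \eqref{eq:conf}, its curvatures are
\[
\varphi^2K+\varphi(\varphi_{11}+\varphi_{22})-|\nabla\varphi|^2,\qquad -\beta^2\le K\le0.
\]
Strong concavity gives $1\le\varphi+r|\nabla\varphi|-r^2/2$, and so $|\nabla\varphi|^2\ge2(1-\varphi)$. The curvatures thus lie in $[-\beta^2-8\beta-9,-2]\subset[-b^2,-a^2]$. In particular this applies to $g_0=\varphi_0^{-2}g_N$.

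Choose a geodesic through $o_j$ in each factor, with arclength coordinates $s$ and $t$. Their product meets the unit ball in a disc. The disc is the fixed set of an isometry of $g_0$, so it is totally geodesic. It carries the Poincar\'e metric $(1-s^2-t^2)^{-2}(ds^2+dt^2)$, in which the quadrant $\{s,t\ge0\}$ is convex. The ray from $(1/2,0)$ to the ideal point $(0,1)$ enters the interior of this quadrant. Fix a universal $\eta>0$ and a compact arc of this ray inside $\{s,t\ge3\eta\}$.

\step{Step 2: Disjoint Regions.} For a unit direction $e$ at $o_j$, consider the hyperplane in that factor perpendicular to the ray of $e$ at distance $\eta$. Let $t_e$ be the signed distance to it, negative at $o_j$. On $\{t_e\ge0\}$ we have $0\le\Hess t_e\le\beta$.

By the formula for the angle of parallelism, this half-space lies in the cone of half-angle $2e^{-\beta\eta}$ about $e$. There are at least $(ce^{\beta\eta})^{d_j-1}$ directions whose cones meet only at $o_j$. So, for some $m\asymp db$, we can choose such directions $e_1,\dots,e_m$ in the first factor and $e_S$, $S\subset[m]$, in the second.

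Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\eta/2]$ and to $1$ on $[\eta,\infty)$. Define
\[
\varphi(y_1,y_2)=\varphi_0(y_1,y_2)-\epsilon\sum_S\sum_{i\in S}\chi(t_{e_i}(y_1))\,\chi(t_{e_S}(y_2)).
\]
The summands have disjoint supports and bounded gradients. Their Hessians lie between $-C$ and $C\beta$. The lower bound is independent of $\beta$ because the terms containing $\Hess t_e$ are nonnegative. Hence \eqref{eq:phi} holds for a small universal $\epsilon$. Let $\M=\{\varphi>0\}$ with the metric $g=\varphi^{-2}g_N\ge g_0$.

\step{Step 3: Shattering.} In the disc of $(e_i,e_S)$, let $x_i=(1/2,0)$. This point does not depend on $S$ and lies in $B(o,1)$. Let $h_S$ be the Busemann function of the ray $\{(0,t):0\le t<1\}$. This ray does not depend on $i$, and $g=g_0$ along it. The unperturbed value $h_S^0(x_i)$ is one number $h_*$ for all $i$ and $S$.

If $i\notin S$, then $\varphi=\varphi_0$ on the whole quadrant, so $h_S(x_i)=h_*$. If $i\in S$, then $\varphi\le(1-\epsilon)\varphi_0$ within $g_0$-distance $\eta$ of the fixed arc, since $g_0\ge g_N$. Lemma~\ref{lem:detour} gives $h_S(x_i)\ge h_*+c$. The points are $c\psi$-shattered, and \eqref{eq:shat} finishes the proof.\qed

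\subsection*{Proof of Theorem~\ref{thm:three} (No Penalty in Dimension at Most Three)}

A surface $\M$ embeds isometrically in $\M\times\mathbb R$, so assume $d=3$. Take $R=1$, and let $x_1,\dots,x_m$ be $\gamma$-shattered. Put $\eta=\gamma/10$ and $l=1/\eta$. By Lemma~\ref{lem:tail}(i), moving a distant or ideal centre back to distance $l$ changes its neuron by at most $\eta$ on $B(o,1)$. After passing to complements, we obtain $p_S\in B(o,l)$ such that $h_S=h_{p_S}$ satisfies
\begin{equation}\label{eq:sep}
h_S(x_i)\le\tau_i-9\eta\quad(i\in S),\qquad h_S(x_i)\ge\tau_i+9\eta\quad(i\notin S).
\end{equation}
Call $[x_i,p_S]$ an \emph{edge}. Its \emph{triangle} is the union of the segments $[o,q]$ over all $q$ on the edge.

\step{Step 1: One Triangle Meets Many Edges.} Any $i_1,i_2,i_3$ and $S_1,S_2,S_3$ define a map of $K_{3,3}$ into $\M$. We claim that for some two vertex-disjoint edges of $K_{3,3}$, the image of one meets the triangle of the other.

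This is clear if an edge contains $o$. Otherwise project radially to the unit sphere of $T_o\M$. The image is a finite union of smooth arcs, so it omits a point of this $2$-sphere. The van Kampen--Flores theorem says that every continuous map $K_{3,3}\to\mathbb R^2$ sends some two vertex-disjoint edges to intersecting sets~\cite{mat}. So two such edges meet a common ray from $o$. The nearer meeting point lies in the triangle of the other edge, which proves the claim.

Now choose the three indices and the three sets independently and uniformly. With probability at least $2^{-9}$, all three indices belong to all three sets. There are $36$ ordered pairs of vertex-disjoint edges, and the two members of each pair are independent. By averaging, there is one triangle $\Delta$ such that, for uniform $S$,
\[
J(S)=\{i\in S:[x_i,p_S]\cap\Delta\ne\emptyset\}\quad\text{satisfies}\quad\E|J(S)|\ge c_1m,\qquad c_1=2^{-9}/36.
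\]

\step{Step 2: Few Geodesics Approximate the Triangle.} Parametrize the edge of $\Delta$ by arclength as $q(s)$, starting from its data point. Its length is at most $l+1$. Choose a partition with $s_j-s_{j-1}\le\eta\max\{1,s_j\}$, using $O(\eta^{-1}\log(1/\eta))$ points. Let $\zeta_j$ be the unit-speed segment from $o$ to $q(s_j)$.

The distance to $\zeta_j$ is convex and $1$-Lipschitz. It is at most $1$ at $q(0)$ and vanishes at $q(s_j)$. So it is at most $\eta$ on $q([s_{j-1},s_j])$. It also vanishes at $o$. By convexity, every point of $\Delta$ is within $\eta$ of some $\zeta_j$.

\step{Step 3: A Short Code.} The function $G(u)=h_S(\zeta_j(u))+u$ is convex, nondecreasing and $2$-Lipschitz, with $G(0)=0$. Its domain has length at most $l$. We claim that the functions $\min\{G,3\}$ have an $\eta$-net in the uniform norm whose log-cardinality is $O(\eta^{-1/2}\log(1/\eta))$.

We use Bronshtein's theorem~\cite{bron}: convex functions with values in $[0,3]$, on an interval whose length times their Lipschitz constant is at most $3$, have an $\eta$-net of log-cardinality $O(\eta^{-1/2})$. Let $U$ be the last point where $G\le3$, rounded down to a multiple of $\eta/4$. Beyond $U$, the function $\min\{G,3\}$ varies by at most $\eta/2$. Cut $[0,U]$ at the points $U-2^k$, $k\ge0$. By convexity, the slope to the left of $U-2^k$ is at most $3\cdot2^{-k}$. So Bronshtein's theorem applies to each of the $O(\log l)$ pieces. There are $O(l/\eta)$ choices of $U$, and the claim follows.

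The \emph{code} of $S$ is the list of these approximants $\hat G_j$, one for each $\zeta_j$. The number $N$ of possible codes satisfies $\log N\lesssim\eta^{-3/2}\log^2(1/\eta)$.

\step{Step 4: Decoding.} From the code alone we can form the set
\[
\hat J=\Big\{i:\ \inf_{j,u}\big(|x_i\zeta_j(u)|-u+\hat G_j(u)\big)<\tau_i\Big\}.
\]
For every $y$ we have $|x_iy|+h_S(y)\ge h_S(x_i)$, with equality on $[x_i,p_S]$. Truncating $G$ at $3$ preserves this inequality, because $|x_i\zeta_j(u)|-u\ge-1$ and $h_S(x_i)\le1$. So the infimum is at least $h_S(x_i)-\eta$. If $i\in J(S)$, Step 2 shows that it is at most $h_S(x_i)+3\eta$. By \eqref{eq:sep},
\[
J(S)\subset\hat J\subset S.
\]
With probability at least $c_1/2$ we have $|J(S)|\ge c_1m/2$. In that event $S$ contains one of at most $N$ fixed sets, each of size at least $c_1m/2$. Hence $c_1/2\le N2^{-c_1m/2}$, and $m\lesssim\gamma^{-3/2}\log^2(2/\gamma)$.

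\step{Step 5: Dudley's Integral.} Mendelson and Vershynin~\cite{mv} proved that a class bounded by $1$ has $L^2$ entropy at scale $\epsilon$ at most $C\,\mathrm{fat}(c\epsilon)\log(2/\epsilon)$, for every probability measure. Here $\mathrm{fat}(\gamma)$ is the largest size of a $\gamma$-shattered set. Therefore
\[
\Rad_n(\Hc)\lesssim n^{-1/2}\int_0^1\epsilon^{-3/4}\log^{3/2}(2/\epsilon)\,d\epsilon\lesssim n^{-1/2}.
\]
The lower bound follows from \eqref{eq:shat} with a single point.\qed

\subsection*{Proof of Theorem~\ref{thm:local} (Curvature of Either Sign)}

Take $R=1$ and put $\theta=\kappa_{\max}-\kappa_{\min}$. Define $[x|p]_w$ using the model of curvature $\kappa_{\max}$.

\step{Step 1: The Model Lemmas.} For $w,x,p\in B(o,1)$, both hinge comparisons hold, by the theorems of Toponogov and Rauch and the bound on the injectivity radius. Use \eqref{eq:var} with the curvature $\kappa$ as the parameter. For $r\le2$ the warping function satisfies $S_\kappa(r)\asymp r$ and $|\partial_\kappa\log S_\kappa(r)|\lesssim r^2$. Hence
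\[
|[x|p]_w-(x|p)_w|\lesssim\theta|wp|^2.
\]
Lemma~\ref{lem:model}(i) also holds for these points when $\kappa_{\max}>0$ and $\tau\le1$. After rescaling to curvature $1$, all radii and $\tau$ are $O(\sqrt{c_0})$. Identity \eqref{eq:cos} holds with $\sin$ and $\cot$ in place of $\sinh$ and $\coth$. The monotonicity properties are unchanged, and $\partial_GA\ge\sin\tau/\sin3\tau\ge1/3$. The rest of that proof applies as written.

\step{Step 2: Upper Bound.} By the Bishop--Gromov inequality, $B(o,1)$ has a $2^{-k}$-net of log-cardinality $O(d(k+1))$. For $k=0$ take $\{o\}$. Assign each $p$ to a net point $w$ within $2^{-k}$, and put
\[
f_i^k(p)=|x_iw|+|wp|-2[x_i|p]_w.
\]
This is within $C\theta4^{-k}$ of $|x_ip|$, and it has width $\lesssim2^{-k}\sqrt n$ on each cell. Level $0$ bounds the width of $p\mapsto(|x_ip|)_i$ by $C(\sqrt n+\theta n)$. Chaining as in Lemma~\ref{lem:one} bounds it by $C(\sqrt n+\theta\sqrt{nd})$. Subtracting $|op|$ adds at most $\sqrt n$.

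\step{Step 3: Lower Bound.} A single point at distance $1$ from $o$ gives $1/\sqrt n$, so assume $d\ge3$. Let $g_0$ be the simply connected space form of curvature $(\kappa_{\min}+\kappa_{\max})/2$. Its projective chart about $o$ is rotationally symmetric and has straight geodesics. On the unit ball its metric is close to Euclidean and its Christoffel map is bounded.

Repeat Case 1 above with $\delta=10^{-4}$, with $m=k$, and with the centres $p_S=0.9\,\xi_S$. The chords remain more than $\delta/3$ apart, and the curvature stays in the permitted interval. The distance $|op_S|$ is independent of $S$, and so is $|x_ip_S|$ among sets $S\not\ni i$.

Let $i\in S$. By the law of cosines, a path from $x_i$ to $p_S$ either exceeds the $g_0$-distance by $c\delta^2$ or stays within $\delta/30$ of the chord. In the second case the conformal factor adds $c\theta\delta^2$ to its length. So $m\asymp d$ points are $c\theta$-shattered, and \eqref{eq:shat} applies.

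It remains to check the injectivity radius. A $g$-geodesic has $g_0$-geodesic curvature at most $|\nabla u|\lesssim c_0$. For small $c_0$, the squared $g_0$-distance from its starting point is therefore strictly convex, in $g_0$-arclength, up to length $40$. There are no geodesic loops that short. Klingenberg's lemma then gives injectivity radius at least $20$.\qed

\subsection*{Proof of Corollary~\ref{cor:gen} (Generalization Error and Minimax Rate)}

\step{Step 1: From Neurons to Networks.} We follow~\cite{grs}. Let $Z_L=\sup_{f\in\F_L}|\sum_i\sigma_if(x_i)|$. For $\lambda>0$, the contraction inequality for increasing convex functions~\cite[(4.20)]{lt} gives $\E e^{\lambda Z_{L+1}}\le3\,\E e^{\lambda Z_L}$. Bounded differences give $\E e^{\lambda Z_1}\le\exp(\lambda\E Z_1+\lambda^2nR^2/2)$. Optimizing over $\lambda$ yields
\[
\Rad_n(\F_L)\le\Rad_n(\Hc)+CR\sqrt{L/n}.
\]
The loss is bounded by $2L_\ell R$. Symmetrization, contraction and McDiarmid's inequality~\cite{bm} now give the upper bound.

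\step{Step 2: Every Algorithm Pays the Penalty.} Let $x_1,\dots,x_m$ be $\gamma$-shattered. By the separation theorem, the restriction of $\operatorname{conv}\Hc\subset\F_L$ to these points contains the cube $\tau+[-\gamma,\gamma]^m$.

Put $\epsilon=\frac14\min\{1,\sqrt{m/n}\}$. For $s\in\{\pm1\}^m$, draw $i$ uniformly and give $x_i$ the label $\tau_i\pm\gamma$ with probability $(1\pm\epsilon s_i)/2$. The optimal predictions $\tau+\gamma s$ are realized in $\F_L$. A predictor $f$ incurs excess risk at least $\epsilon\gamma/m$ for each $i$ with $s_i(f(x_i)-\tau_i)\le0$.

For neighbouring $s$, the laws of the sample have Kullback--Leibler divergence at most $3n\epsilon^2/m\le3/16$. By Assouad's lemma~\cite{tsy}, every algorithm errs on a constant fraction of the indices in expectation, for some $s$. Its excess risk is then $\gtrsim\gamma\min\{1,\sqrt{m/n}\}$. Apply this to the single point at distance $R$ and to the shattered sets constructed for Theorem~\ref{thm:main}.\qed

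\begin{thebibliography}{99}
\bibitem{margin} Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
\bibitem{bartlett} P. Bartlett. The sample complexity of pattern classification with neural networks. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{bm} P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR} 3, 2002.
\bibitem{vc} G. Bhusal, D. Do, E. Merkurjev, K. Miller, S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.
\bibitem{cover} G. Bhusal, D. Do, E. Merkurjev, K. Miller, S. Wojtowytsch. Generalization bounds in geometric machine learning with applications to active learning. arXiv:2612.33968, 2026.
\bibitem{bh} M. Bridson, A. Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{bron} E. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.
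\bibitem{ce} J. Cheeger, D. Ebin. \emph{Comparison Theorems in Riemannian Geometry}. North-Holland, 1975.
\bibitem{cb} C. Criscitiello, N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. \emph{COLT}, 2023.
\bibitem{fan} X. Fan, C.-H. Yang, B. Vemuri. Horospherical decision boundaries for large margin classification in hyperbolic space. \emph{NeurIPS}, 2023.
\bibitem{fh} J. Faraut, K. Harzallah. Distances hilbertiennes invariantes sur un espace homog\`ene. \emph{Ann. Inst. Fourier} 24, 1974.
\bibitem{grs} N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{hm} L. Hamilton, A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. \emph{NeurIPS}, 2021.
\bibitem{jiang} Y. Jiang, X. Chang, C. Mostajeran. Horospherical depth and Busemann median on Hadamard manifolds. arXiv:2604.18242, 2026.
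\bibitem{jl} M. J{\o}rgensen, U. Lang. Geodesic spaces of low Nagata dimension. arXiv:2004.10576, 2020.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mat} J. Matou\v sek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{mv} S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.
\bibitem{murari} D. Murari, M. Ghirardelli, B. Adcock, E. Celledoni, B. Owren, C.-B. Sch\"onlieb. 1-Lipschitz neural networks on Hadamard manifolds. arXiv:2607.19335, 2026.
\bibitem{nguyen} X. S. Nguyen, S. Yang, A. Histace. Neural networks on symmetric spaces of noncompact type. arXiv:2601.01097.
\bibitem{ns} B. Nica, J. \v Spakula. Strong hyperbolicity. \emph{Groups Geom. Dyn.} 10, 2016.
\bibitem{sarkar} K. Sarkar. Learning beyond Euclid: curvature-adaptive generalization for neural networks on manifolds. arXiv:2507.02999, 2025.
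\bibitem{sonoda} S. Sonoda, I. Ishikawa, M. Ikeda. Fully-connected network on noncompact symmetric space and ridgelet transform based on Helgason--Fourier analysis. \emph{ICML}, 2022.
\bibitem{tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{weber} M. Weber, M. Zaheer, A. S. Rawat, A. Menon, S. Kumar. Robust large-margin learning in hyperbolic space. \emph{NeurIPS}, 2020.
\end{thebibliography}

\end{document}
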